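# Optimal Exploration under a Heavy-Tailed Horizon: An Exact and Anytime Gittins Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a Bayesian learner should pay for exploration if the number of rounds is random. Classical index theory covers horizons with Decreasing Mean Residual Life (DMRL), under which exploration is front-loaded. Lattimore (COLT 2016) asked which prior on the horizon should be used to make the Gittins strategy anytime, and whether the index can then be computed. He singled out the power law as the natural but difficult case. Under a power law, optimal exploration pauses and resumes, and the classical formula fails.

We show that the index is still the value of a single stopping problem, in which rounds are weighted by the *probability mass function* of the horizon instead of its survival function. This rule is optimal for every arm if and only if the horizon has Decreasing Failure Rate (DFR). For Gaussian arms and any power law with finite mean, the resulting policy has logarithmic regret at all times and attains the Lai–Robbins constant. For Bernoulli arms with an arbitrary prior, we determine the exploration bonus up to constant factors under power-law horizons and all DMRL horizons.

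**Keywords:** Bayesian Bandits, Gittins Index, Random Horizon, Aging Properties, Optimal Stopping, Anytime Regret

## 1 Introduction

A learning system rarely knows how long its knowledge will remain useful. Users leave, products are withdrawn, and data distributions change. Exploration is paid for immediately and repaid over whatever time remains, so its value depends on the learner's beliefs about that time.

The Gittins index expresses this value as a price: the largest sure reward that the learner would give up in order to pull an uncertain arm now. It is well understood for fixed and geometric horizons, but neither suits a learner that must perform well at every time. The first requires the end date. The second never revises its estimate of the remaining time and may abandon the best arm forever.

Lattimore [11] therefore proposed placing a prior on the horizon, and listed as an open problem: "what prior should you choose and is there hope to compute the index in that case?" He added that "a power-law would be a more natural choice, but the analysis becomes very non-trivial."

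The difficulty is that a power-law horizon looks longer the longer it has lasted. An arm that is not worth testing today may be worth testing later, so the learner must choose a whole schedule of pauses and returns. We solve this problem exactly and analyze the resulting index.

### 1.1 Related Works

Our starting point is the work of Beytur, Vikalo, Chan and de Veciana [4] on training under concept drift. They weight costs by the survival function of a random concept duration and study a switching function whose derivative involves the hazard rate. The aging of the duration then decides whether resources should be front-loaded or deferred. Their control is open-loop and acts on a known learning curve. We carry their approach over to a learner that reacts to observations, without using any of their theorems.

Bradt, Johnson and Karlin [5] treated fixed horizons, and Gittins [7] treated geometric ones. The closest result is due to Berry and Fristedt [2, 3]. They showed that the one-armed bandit is a stopping problem when the discount sequence is *regular*, which for a survival function is the DMRL property. We know of no corresponding formula for heavy-tailed horizons. Our proof writes a control value as a sum of stopping values, an idea from singular stochastic control [1, 9].

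Long-horizon approximations of the index appear in [6, 14]. For Gaussian arms, Lattimore [11] proved finite-time bounds on the fixed-horizon index and order-optimal regret when the horizon is known. Confidence-bound algorithms and Thompson sampling are already known to be anytime and asymptotically optimal [12]. The question here is whether an exact Bayesian index can be. Herschkorn [8] conjectured that a mean-preserving spread of the prior never lowers the index, and Yu [15] proved monotonicity for Bernoulli arms under a more restrictive ordering of priors.

### 1.2 Contributions

1. We obtain the exact index and the optimal one-armed policy for every DFR horizon and every reward model. We prove that the resulting rule is optimal if and only if the horizon is DFR.

2. We show that the power-law index policy for Gaussian arms matches, up to constants, the finite-time guarantee of [11] without knowing the horizon. It also attains the optimal asymptotic constant. Together with the first contribution, this answers Lattimore's question.

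3. We give a non-asymptotic formula, tight up to constant factors, for the exploration bonus of a Bernoulli arm with an arbitrary prior. To our knowledge it is new even for the classical Gittins index.

Section 2 sets up the model, and Section 3 derives the index. Section 4 bounds the regret, Section 5 evaluates the bonus, and Section 6 concludes. All proofs are in Appendix A.

## 2 A Framework for Exploration under a Random Horizon

An unknown arm produces rewards that are i.i.d. given a random parameter. Their conditional mean $\theta$ is integrable. The *state* $x$ of the arm is its history of observations, $\mu(x)=\mathbb E[\theta\mid x]$ is its posterior mean, and $x'$ is the random state after one more pull. In each round the learner either *pulls* this arm or *idles*, taking a known reward $\lambda$ and leaving the state unchanged.

Play ends after round $Y$. We assume that:

- $Y\in\{1,2,\dots\}$ is independent of the arm, and $1<\mathbb E[Y]<\infty$.
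- The learner knows the law of $Y$ and observes only that play has not yet ended.

Write $a_t=\mathbb P(Y\ge t)$ and $f_t=\mathbb P(Y=t)$. By Fubini's theorem, the best expected gain over idling from round $t$ onward is

$$
V_t(x)=\sup_{\text{policies}}\mathbb E\Big[\sum_{s\ge t}a_s(\theta-\lambda)\mathbf 1\{\text{pull in round }s\}\ \Big|\ x\Big].
$$

**Definition 1 (Index).** When $a_t>0$, the index $\Lambda_t(x)$ is the number, if it exists, such that pulling is optimal in round $t$ and state $x$ exactly when $\lambda\le\Lambda_t(x)$. The *exploration bonus* is $\Lambda_t(x)-\mu(x)$.

**Definition 2 (Aging).** When $a_t>0$, the hazard rate is $h_t=f_t/a_t$ and the mean residual life is $M_t=\sum_{s\ge t}a_s/a_t$. The horizon is DMRL if $M_t$ is nonincreasing, and DFR if $h_t$ is nonincreasing.

Under DMRL, the identity $M_t=1+(1-h_t)M_{t+1}$ gives $h_tM_t\le1$. Under DFR, we have $0<h_t<1$ and $a_{t+k}/a_t\ge(1-h_t)^k$, so $h_tM_t\ge1$. Fixed horizons are DMRL, and geometric horizons belong to both classes. The *power law* $a_t=t^{-\alpha}$ with $\alpha>1$ is DFR, and it satisfies

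$$
\frac1{t+1}\le h_t\le\frac\alpha t,\qquad M_t\le 1+\frac t{\alpha-1}. \tag{1}
$$

We ask three questions. When is it optimal to pull (Section 3)? What regret does the index incur with many arms (Section 4)? How large is its bonus (Section 5)?

## 3 Optimizing Exploration under a Random Horizon

**Stopping indices.** Throughout, $\tau\in\{1,2,\dots,\infty\}$ is a possibly randomized stopping time that counts further pulls of the arm. Let $J$ be an independent positive integer with $\mathbb P(J=1)>0$. With expectations taken from state $x$, define

$$
I(x;J)=\sup_\tau\mathbb E[\theta\mid J\le\tau],\qquad
q(x,\lambda;J)=\sup_\tau\mathbb E\big[(\theta-\lambda)\mathbf 1\{J\le\tau\}\big].
$$

**Lemma 1 (Stopping indices).**

1. The quantity $q(x,\lambda;J)$ has the sign of $I(x;J)-\lambda$. If $\lambda\ge I(x;J)$, it is at most $-\mathbb P(J=1)(\lambda-I(x;J))$.
2. If $J'$ is stochastically larger than $J$, then $q(x,\lambda;J')\ge q(x,\lambda;J)$, and hence $I(x;J')\ge I(x;J)$.

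The proof is in Appendix A.1. Two choices of $J$ will matter, the equilibrium variable and the residual life:

$$
\mathbb P(J_t^{\rm eq}=j)=\frac{a_{t+j-1}}{a_tM_t},\qquad
\mathbb P(J_t^{\rm res}=j)=\frac{f_{t+j-1}}{a_t}.
$$

In this notation, the theorem of Berry and Fristedt ([2]; [3, Chapter 5]) reads as follows. *If $Y$ is DMRL, it is optimal never to pull after idling, and*

$$
\Lambda_t(x)=I(x;J_t^{\rm eq}). \tag{2}
$$

### 3.1 Analysis of the Switching Function

The advantage of pulling over idling is the switching function

$$
\phi_t(x)=a_t(\mu(x)-\lambda)+\mathbb E[V_{t+1}(x')]-V_{t+1}(x).
$$

Formula (2) compares exploring now with never exploring. When deferral is attractive, the relevant alternative is to explore one round later. Postponing a run of pulls by one round changes the weight of the pull in round $s$ by $a_s-a_{s+1}=f_s$. This suggests the stopping problem

$$
Q_t(x)=\sup_\tau\mathbb E\Big[\sum_{j=1}^{\tau}f_{t+j-1}(\theta-\lambda)\ \Big|\ x\Big].
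$$

**Theorem 1 (Optimality of the Residual-Life Index).** *The rule that pulls exactly when $Q_t(x)>0$ is optimal from every round and state, for every arm and every $\lambda$, if and only if $Y$ is DFR. In that case $V_t(x)=\sum_{s\ge t}Q_s(x)^+$, and the index exists and equals*

$$
\Lambda_t(x)=I(x;J_t^{\rm res})
=\sup_\tau\frac{\mathbb E\big[\theta\sum_{j\le\tau}f_{t+j-1}\big]}{\mathbb E\big[\sum_{j\le\tau}f_{t+j-1}\big]}. \tag{3}
$$

*Moreover, $\Lambda_t(x)$ is nondecreasing in $t$.*

The proof, in Appendix A.2, shows that under DFR the sequence $Q_t(x)$ changes sign at most once, from negative to positive. Thus each state has an idling period, possibly empty or infinite, after which the arm is pulled.

Formulas (2) and (3) agree for geometric horizons but can otherwise differ substantially. Take a Bernoulli arm with $\theta\in\{0,1\}$ and $\lambda=1/2$. Formula (3) pulls when the odds of $\theta=1$ exceed $h_t$, whereas (2) would pull when they exceed $1/M_t$. Under a power law, the ratio of these thresholds tends to $\alpha/(\alpha-1)$.

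Direct dynamic programming must track the round separately from the number of pulls. Formula (3) removes that dimension, leaving the same recursion as for the classical index.

**Corollary 1 (Computation).** *If $Y$ is DFR and $\theta\in[0,1]$, then for every $N\ge1$,*

$$
0\le\Lambda_t(x)-I(x;J_t^{\rm res}\wedge N)\le a_{t+N}/f_t.
$$

*For a Bernoulli arm with a Beta prior under the power law, $\Lambda_t(x)$ can therefore be computed within $2\varepsilon$ in $O(N^2\log(1/\varepsilon))$ arithmetic operations, where $N=\lceil t((t+1)/\varepsilon)^{1/\alpha}\rceil$.*

The proof is in Appendix A.3.

## 4 Anytime Regret under a Power-Law Horizon

We now take the frequentist setting of [11]. There are $K$ arms with $\mathcal N(\theta_i,1)$ rewards. Arm 1 is optimal, and $\Delta_i=\theta_1-\theta_i$. If $N_i(T)$ counts the pulls of arm $i$ in $T$ rounds, the regret is $\mathrm{Reg}(T)=\sum_i\Delta_i\mathbb E[N_i(T)]$.

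Under a flat prior, an arm with $n$ pulls and empirical mean $\hat\mu$ has posterior $\mathcal N(\hat\mu,1/n)$. By translation invariance, its index (3) has the form $\hat\mu+b(n,t)$.

**Definition 3 (Power-Law Index Policy).** Fix $\alpha>1$. Pull each arm once. In every later round $t$, pull an arm with the largest index (3) for $a_t=t^{-\alpha}$.

Below, $C_\alpha\ge1$ denotes constants that depend only on $\alpha$.

**Lemma 2 (Gaussian bonus).** *For all $n,t\ge1$,*

$$0\le\sqrt n\,b(n,t)\le\sqrt{2\log(t+1)}.$$

*Moreover, let $g_n(z)=(n(1+z)+z^3)e^{z^2/2}$. If $z>0$ and $t\ge C_\alpha g_n(z)$, then $\sqrt n\,b(n,t)\ge z$.*

**Theorem 2 (Anytime Optimality).** *For every $T\ge1$, every suboptimal arm $i$, and every $\varepsilon\in(0,\Delta_i)$,*

$$
\mathbb E[N_i(T)]\le1+\frac{1+2\log(T+1)}{(\Delta_i-\varepsilon)^2}
+C_\alpha\min\Big\{\frac{\log(T+1)}{\varepsilon^2},\ \frac1{\varepsilon^2}+\frac1{\varepsilon^4}\Big\}.
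$$

*Consequently,*

$$
\mathrm{Reg}(T)\le C_\alpha\sum_{\Delta_i>0}\Big(\frac{\log(T+1)}{\Delta_i}+\Delta_i\Big),
\qquad
\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\log T}\le\sum_{\Delta_i>0}\frac2{\Delta_i}.
$$

The last constant matches the lower bound of Lai and Robbins [10]. The main step of the proof bounds the expected time for which an unlucky optimal arm is left idle. Lemma 2 and Theorem 2 are proved in Appendices A.4 and A.5.

## 5 The Exploration Bonus for Arbitrary Priors

Consider a Bernoulli arm whose current law for $\theta$ is an arbitrary distribution $F$ with mean $\mu\in(0,1)$. Put $\xi=\theta-\mu$ and $v=\mu(1-\mu)$. For $H\ge1$, let $\ell=\max\{1/H,\sqrt{v/H}\}$, the order of the smallest deviation that $H$ samples can detect. Define

$$
B_H(F)=\underbrace{\mathbb E\Big[\frac{\xi^2}{\ell+|\xi|}\Big]}_{D}
+\underbrace{\sup_{s>0}\min\Big\{s,\ \frac{Hs}{v+s}\,\mathbb E\big[((\xi-s)^+)^2\big]\Big\}}_{R}.
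$$

The term $D$ reflects one long experiment that reveals typical deviations. The term $R$ reflects a sequential test for a rare but much better arm.

The horizon enters the upper bound through the following inequality. Take $J=J_t^{\rm eq}$ if $Y$ is DMRL and $J=J_t^{\rm res}$ if $Y$ is DFR. A subscript $p$ denotes conditioning on $\theta=p$.

**Lemma 3 (Aging inequality).** *For every $\tau$ and every $p\in[0,1]$,*

$$\mathbb E_p[\tau\wedge(J-1)]\le(M_t-1)\,\mathbb P_p(J\le\tau).$$

**Theorem 3 (Size of the Bonus).** *Let $Y$ be DMRL or DFR, and suppose that $H_t:=\min\{M_t,1/h_t\}\ge2$. There are absolute constants $c,C>0$ such that, for every $F$,*

$$
c\,B_{H_t}(F)\le\Lambda_t(F)-\mu\le C\,B_{M_t}(F).
$$

*For DMRL horizons, $H_t=M_t$ and the bounds match. For the power law and $t\ge2\alpha$,*

$$
\frac c\alpha B_t(F)\le\Lambda_t(F)-\mu\le\frac{C\alpha}{\alpha-1}B_t(F).
$$

The proofs are in Appendices A.6 and A.7. They give $c=1/1608$ and $C=10400$, which we have not optimized. The theorem covers the Gittins index with discount factor $\beta\ge1/2$, where $M_t=1/(1-\beta)$. It also covers the fixed-horizon index, where $M_t$ is the number of remaining rounds.

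Since $B_H$ is built from expectations of convex functions, it yields a constant-factor form of Herschkorn's conjecture.

**Corollary 2 (Mean-Preserving Spreads).** *There is an absolute constant $c'>0$ such that, for every DMRL horizon and every mean-preserving spread $G$ of $F$,*

$$\Lambda_t(G)-\mu\ge c'\,(\Lambda_t(F)-\mu).$$

The proof is in Appendix A.8. A constant is needed. For $Y\equiv4$, $F=\frac12\delta_{0.05}+\frac12\delta_{0.95}$ and $G=\frac14\delta_0+\frac14\delta_{0.1}+\frac12\delta_{0.95}$, backward induction gives $\Lambda_1(G)<0.7525<\Lambda_1(F)$.

## 6 Conclusion

The aging of the horizon determines how exploration should be priced. Under DMRL the index weights rounds by the survival function, and under DFR it weights them by the mass function. For a power law, the latter gives a computable index that needs no end date and is asymptotically optimal for Gaussian arms.

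As with the fixed-horizon index, exact Bayes optimality concerns one unknown arm against a known one. With several unknown arms, our guarantee is the regret bound. A comparable formula for horizons that are neither DMRL nor DFR remains open.

## A Technical Appendices

### A.1 Proof of Lemma 1

For every $\tau$,

$$
\mathbb E[(\theta-\lambda)\mathbf 1\{J\le\tau\}]=\mathbb P(J\le\tau)\big(\mathbb E[\theta\mid J\le\tau]-\lambda\big),
$$

and the first factor lies in $[\mathbb P(J=1),1]$. This proves the first claim.

Let $\bar G(n)=\mathbb P(J>n)$, with $\bar G(\infty)=0$, and let $\mu_n$ be the posterior mean after $n$ further pulls. The left side above equals $\mu(x)-\lambda+\mathbb E[\bar G(\tau)(\lambda-\mu_\tau)]$. Replacing $\tau$ by $\infty$ on $\{\mu_\tau>\lambda\}$ gives another stopping time, so

$$
q(x,\lambda;J)=\mu(x)-\lambda+\sup_\tau\mathbb E\big[\bar G(\tau)(\lambda-\mu_\tau)^+\big]. \tag{4}
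$$

This expression is monotone in $\bar G$, which proves the second claim. ∎

### A.2 Proof of Theorem 1

**Sufficiency.** Let $Y$ be DFR. Then $\mathbb P(J_t^{\rm res}>k)=\prod_{s=t}^{t+k-1}(1-h_s)$ is nondecreasing in $t$. By Lemma 1, both $I(x;J_t^{\rm res})$ and $Q_t(x)/a_t=q(x,\lambda;J_t^{\rm res})$ are nondecreasing in $t$. In particular,

$$
Q_t(x)\ge0\quad\Longrightarrow\quad Q_s(x)\ge0\ \text{ for all }s\ge t. \tag{5}
$$

Put $W_t(x)=\sum_{s\ge t}Q_s(x)^+$. The series converges because $|Q_s(x)|\le a_s\mathbb E[|\theta-\lambda|\mid x]$. The optimal stopping recursion is

$$
Q_s(x)=f_s(\mu(x)-\lambda)+\mathbb E[Q_{s+1}(x')^+].
$$

Summing it over $s\ge t$ and using $\sum_{s\ge t}f_s=a_t$ gives

$$
a_t(\mu(x)-\lambda)+\mathbb E[W_{t+1}(x')]=\sum_{s\ge t}Q_s(x)\le W_t(x). \tag{6}
$$

By (5), equality holds when $Q_t(x)\ge0$. Also $W_{t+1}(x)\le W_t(x)$, with equality when $Q_t(x)\le0$.

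Let $x_s$ be the state at the start of round $s$. These two inequalities show that

$$
\sum_{s=t}^{N-1}a_s(\mu(x_s)-\lambda)\mathbf 1\{\text{pull in round }s\}+W_N(x_N),\qquad N\ge t,
$$

is a supermartingale under every policy, and a martingale under the stated rule. Moreover,

$$0\le\mathbb E[W_N(x_N)]\le\mathbb E|\theta-\lambda|\sum_{s\ge N}a_s\to0.$$

Hence $V_t=W_t$ and the rule is optimal.

By (6), the switching function is

$$\phi_t(x)=Q_t(x)+\sum_{s>t}\min\{Q_s(x),0\}.$$

By (5), it has the sign of $Q_t(x)$, which is the sign of $I(x;J_t^{\rm res})-\lambda$. This proves (3).

**Necessity.** If $Y$ is not DFR, choose $t$ with $a_{t+1}>0$ and $h_{t+1}>h_t$. Take $\lambda=1/2$ and a Bernoulli arm with $\theta\in\{0,1\}$, where $\theta=1$ has odds $y>0$. One pull reveals $\theta$. With $k=1/(2(1+y))$, we have $Q_t=ka_t(y-h_t)$.

The best gain among policies whose first pull occurs in round $s$ is $G_s=k\big(y\sum_{j\ge s}a_j-a_s\big)$. Therefore

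$$
G_t-G_{t+2}=k\big(a_t(y-h_t)+a_{t+1}(y-h_{t+1})\big).
$$

For $y$ slightly above $h_t$, this is negative although $Q_t>0$. The rule then pulls when pulling is strictly suboptimal. ∎

### A.3 Proof of Corollary 1

Let $J=J_t^{\rm res}$ and $\lambda=\Lambda_t(x)$. The lower bound follows from Lemma 1. The survival functions of $J$ and $J\wedge N$ differ by at most $\mathbb P(J>N)=a_{t+N}/a_t$. By (4) and Lemma 1,

$$
0=q(x,\lambda;J)\le q(x,\lambda;J\wedge N)+\frac{a_{t+N}}{a_t}
\le-h_t\big(\lambda-I(x;J\wedge N)\big)+\frac{a_{t+N}}{a_t}.
$$

This gives the upper bound. By (1), under the power law it is at most $(t+1)(t/N)^\alpha\le\varepsilon$. Backward induction evaluates $q(x,\lambda;J\wedge N)$ on $O(N^2)$ pairs of pull and success counts. Bisection then locates its zero in $\lambda$ within $\varepsilon$. ∎

### A.4 Proof of Lemma 2

Taking $\tau=1$ shows that $b=b(n,t)\ge0$. At $\lambda=\hat\mu+b$,

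$$0=q(x,\lambda;J_t^{\rm res})\le-h_tb+\mathbb E(\theta-\lambda)^+.$$

With $\zeta=\sqrt n\,b$, this gives $h_t\zeta\le e^{-\zeta^2/2}$. By (1),

$$\zeta\le\max\{1,\sqrt{2\log(1/h_t)}\}\le\sqrt{2\log(t+1)}.$$

For the lower bound, let $t\ge\alpha$ and $m=\lfloor t/\alpha\rfloor\ge t/(2\alpha)$. Since $(1+k/t)^{-\alpha}\ge1-k/m$, the variable $J_t^{\rm res}$ is stochastically larger than a uniform variable on $\{1,\dots,m\}$. By Lemma 1, our index is at least the index for the fixed horizon $m$.

We use the lower bound in [11, Theorem 1]. *For unit noise variance and posterior $\mathcal N(\hat\mu,1/n)$, the index with $m$ remaining rounds is $\hat\mu+\sqrt{(2/n)\log\beta}$, where $\beta\ge1$ and*

$$
\beta\ge c_0\min\Big\{\frac m{\log_+^{3/2}m},\ \frac{m/n}{\log_+^{1/2}(m/n)}\Big\}.
$$

*Here $\log_+=\max\{1,\log\}$, and $c_0>0$ is universal.*

There is an absolute constant $C_0$ such that, for $r\in\{1/2,3/2\}$ and $y\ge1$, the condition $w\ge C_0\,y\log_+^ry$ implies $c_0w/\log_+^rw\ge y$. Take $y=e^{z^2/2}$, for which $\log_+^{1/2}y\le1+z$ and $\log_+^{3/2}y\le1+z^3$. Then $m\ge C_0g_n(z)$ implies $\beta\ge e^{z^2/2}$, as required. ∎

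### A.5 Proof of Theorem 2

We use the standard decomposition for index policies [12, Chapter 8]. Let $\hat\mu_{i,n}$ be the mean of the first $n$ rewards of arm $i$, and put $L=\sqrt{2\log(T+1)}$. Call round $t$ *bad* if $\hat\mu_{1,n}+b(n,t)<\theta_1-\varepsilon$ for some $n\ge1$. Let $\Xi$ be the number of bad rounds up to $T$.

Suppose that arm $i$ receives its $(n+1)$-th pull, $n\ge1$, in a round $t\le T$ that is not bad. Lemma 2 gives $\hat\mu_{i,n}+L/\sqrt n\ge\theta_1-\varepsilon$. With $Z$ standard normal,

$$
\mathbb E[N_i(T)]\le1+\mathbb E\,\Xi+\sum_{n\ge1}\mathbb P\big(Z+L\ge(\Delta_i-\varepsilon)\sqrt n\big)
\le1+\mathbb E\,\Xi+\frac{1+L^2}{(\Delta_i-\varepsilon)^2}. \tag{7}
$$

**Reduction to blocks.** Let $W_n=n(\theta_1-\hat\mu_{1,n})$, a standard Gaussian random walk, and let $z_n=W_n/\sqrt n-\varepsilon\sqrt n$. By Lemma 2, round $t$ is bad only if $z_n>0$ and $t<C_\alpha g_n(z_n)$ for some $n$.

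For $N=1,2,4,\dots$, put $Z_N=\max_{N\le n<2N}z_n$. We have $g_n\le2g_N$ on this block, and $g_N(L)\ge T$. Hence

$$
\Xi\le2C_\alpha\sum_Ng_N(Z_N\wedge L)\mathbf 1\{Z_N>0\}. \tag{8}
$$

**A maximal inequality.** For $y\ge0$,

$$
\mathbb P\big(\exists n\in[N,2N):W_n\ge y\sqrt n\big)\le3\min\Big\{1+y,\frac N{1+y}\Big\}e^{-y^2/2}. \tag{9}
$$

The second bound follows from a union bound and $\mathbb P(Z\ge y)\le e^{-y^2/2}/(1+y)$.

For the first, we use the method of mixtures [13]. Average the martingales $e^{\eta W_n-n\eta^2/2}$ over $\eta$ uniform on $[0,(1+y)/\sqrt N]$. If $W_n\ge y\sqrt n$ within the block, the exponent is at least $(y^2-1)/2$ for $\eta\in[y/\sqrt n,(1+y)/\sqrt n]$. This interval has probability at least $1/(\sqrt2(1+y))$. Ville's inequality gives the claim, since $\sqrt{2e}<3$.

**Summation.** Put $\delta=\varepsilon\sqrt N$ and apply (9) with $y=z+\delta$. We have

$$g_N'(z)\le\big(N(1+z)^2+(1+z)^4\big)e^{z^2/2},\qquad (1+\delta)e^{-\delta^2/2}\le4e^{-\delta}.$$

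Using the first bound of (9) on the first term of $g_N'$ and the second bound on the second term gives

$$
g_N'(z)\,\mathbb P(Z_N\ge z)\le24N(1+z)^3e^{-(1+z)\delta}.
$$

Since $g_N(0)=N$, the $N$-th summand in (8) has expectation at most

$$
12Ne^{-\delta}+24N\int_0^L(1+z)^3e^{-(1+z)\delta}\,dz.
$$

For $r>0$, we have $\sum_NNe^{-r\sqrt N}\le2\sum_{n\ge1}e^{-r\sqrt n}\le4/r^2$. The sum over $N$ is therefore at most

$$
\frac{48}{\varepsilon^2}+\frac{96}{\varepsilon^2}\int_0^L(1+z)\,dz=\frac{48(1+L)^2}{\varepsilon^2}.
$$

Alternatively, each integral is at most $6/\delta^4$, which bounds the sum by $48/\varepsilon^2+288/\varepsilon^4$.

Substituting into (7) proves the first inequality of the theorem. Choosing $\varepsilon=\Delta_i/2$ gives the second. Letting $T\to\infty$ and then $\varepsilon\to0$ gives the third. ∎

### A.6 Proof of Lemma 3

Since $J$ is independent of $\tau$, it suffices to show that for every $n\le\infty$,

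$$
\sum_{j=1}^n\mathbb P(J>j)\le(M_t-1)\sum_{j=1}^n\mathbb P(J=j).
$$

In the DMRL case, $\mathbb P(J>j)=(M_{t+j-1}-1)\mathbb P(J=j)$ on the support of $J$, so the inequality holds term by term.

In the DFR case, $\mathbb P(J>j)/\mathbb P(J=j)=1/h_{t+j-1}-1$ is nondecreasing in $j$. The ratio of the partial sums is then at most the ratio of the full sums, which is $\mathbb E[J-1]=M_t-1$. ∎

### A.7 Proof of Theorem 3

By (2) and (3), $\Lambda_t(F)=I(F;J)$. In both cases the mass function of $J$ is nonincreasing, and $\mathbb P(J=1)=1/H_t$.

Write $\lambda=\Lambda_t(F)=\mu+b$, so that $0<\mu\le\lambda\le1-(1-\mu)/H_t<1$. Let $S_n$ count the successes in $n$ pulls. For a stopping time $\tau$, put $\pi(p)=\mathbb P_p(J\le\tau)$. Then

$$
\mathbb E[(\theta-\lambda)\pi(\theta)]\le0, \tag{10}
$$

with equality for an optimal $\tau$. Finally, let $d(\xi)=\xi^2/(\ell+|\xi|)$.

#### Lower bound

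In Steps 1 and 2, the quantities $\ell,D,R$ are evaluated at $H=H_t$.

**Step 1: $D\le80b$.** Let $n=\lfloor H/2\rfloor\ge H/4$ and $y=H\ell\ge1$. Pull $n$ times, then continue forever with probability $\psi(S_n)$ and stop otherwise. Here $\psi(k)$ is $\frac12+\frac{k-n\mu}{5y}$ clipped to $[0,1]$.

Put $g(p)=\mathbb E_p\psi(S_n)$. Then

$$g'(p)=n\,\mathbb E_p[\psi(S_{n-1}+1)-\psi(S_{n-1})]\ge0.$$

For $|p-\mu|\le\ell$, the variable $S_{n-1}+\frac12-n\mu$ has mean of magnitude at most $n\ell+\frac12\le y$, and variance at most $n(v+\ell)\le y^2$. It therefore lies in $[-2y,2y]$ with probability at least $1/2$. On that event, the increment of $\psi$ equals $1/(5y)$. Hence $g'(p)\ge1/(40\ell)$ on this range, and

$$\xi\,(g(\theta)-g(\mu))\ge d(\xi)/40\qquad\text{for all }\theta.$$

Now $\pi=\mathbb P(J\le n)+\mathbb P(J>n)g$, and $\mathbb P(J>n)\ge1/2$. By (10),

$$b\ge b\,\mathbb E\pi(\theta)\ge\mathbb E[\xi\pi(\theta)]\ge D/80.$$

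**Step 2: $R\le8b+19D$.** Put $A(s)=\frac{Hs}{v+s}\mathbb E[((\xi-s)^+)^2]$. It suffices to bound $A(s)$ for $s>2b$.

First let $s\ge\ell$ and $\kappa=\mu+s$. If $\kappa\ge1$, then $A(s)=0$. Otherwise, take

$$\tau=\min\{n\ge1:S_n\le\kappa n\},$$

for which $\pi$ is nondecreasing. The walk $S_n-\kappa n$ undershoots zero by at most $\kappa$. Wald's identity gives $\mathbb E_\lambda\tau\le\kappa/(\kappa-\lambda)$, and so

$$\pi(\lambda)\le\mathbb E_\lambda\tau/H\le2\kappa/(Hs).$$

By time reversal, $\mathbb P_p(\tau>n)$ is the probability that the walk sets a strict record at time $n$. Each record raises the maximum by at most $1-\kappa$, so

$$(1-\kappa)\sum_{n=1}^N\mathbb P_p(\tau>n)\ge N(p-\kappa).$$

Dividing by $N$ and letting $N\to\infty$ gives $\pi(p)\ge\mathbb P_p(\tau=\infty)\ge(p-\kappa)/(1-\kappa)$.

Since $(\theta-\lambda)(\pi(\theta)-\pi(\lambda))\ge0$, inequality (10) implies

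$$
b\,\pi(\lambda)\ge\mathbb E\big[(\theta-\lambda)(\pi(\theta)-\pi(\lambda));\,\theta>\kappa\big]
\ge\frac{\mathbb E[((\xi-s)^+)^2]}{1-\kappa}-\pi(\lambda)\,\mathbb E[\xi;\xi>s].
$$

We have $\mathbb E[\xi;\xi>s]\le2D$ and $\kappa(1-\kappa)\le v+s$. Therefore $A(s)\le2b+4D$.

If instead $2b<s<\ell$, use $(\xi^+)^2\le4((\xi-\ell)^+)^2+3\ell\,d(\xi)$ and $H\ell^2\le v+\ell$. These give

$$A(s)\le4A(\ell)+3D\le8b+19D.$$

Steps 1 and 2 together yield $B_{H_t}(F)\le1608\,b$.

#### Upper bound

In Steps 3 to 6, the quantities $\ell,D,R$ are evaluated at $M=M_t$.

**Step 3: a monotone optimal rule.** After $k$ successes in $n$ pulls, the value of continuing is a positive multiple of

$$
\sup_{\sigma\ge1}\int(\theta-\lambda)\Big(\frac\theta\lambda\Big)^k\Big(\frac{1-\theta}{1-\lambda}\Big)^{n-k}\mathbb P_\theta(n<J\le n+\sigma)\,dF(\theta),
$$

where $\sigma$ ranges over stopping times of the subsequent observations. For each $\theta$ and $\sigma$, the integrand is nondecreasing in $k$.

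Let $\tau$ be the optimal rule that, after the first pull, continues exactly when this value is positive. It is a threshold rule in $k$, so a monotone coupling shows that its function $\pi$ is nondecreasing.

**Step 4: sensitivity of $\pi$.** Let $\nu=\tau\wedge(J-1)$. Given $J$, the event $\{J\le\tau\}$ is determined by the first $\nu$ observations. Couple Bernoulli($p$) and Bernoulli($u$) sequences so that their entries differ independently with probability $|p-u|$. Lemma 3 gives

$$
|\pi(p)-\pi(u)|\le|p-u|\,\mathbb E_u\nu\le(M-1)|p-u|\,\pi(u). \tag{11}
$$

The series $\pi(p)=\sum_j\mathbb P(J=j)\mathbb P_p(\tau\ge j)$ can be differentiated termwise because $\mathbb EJ<\infty$. By Cauchy–Schwarz, Wald's second identity and Lemma 3,

$$
\pi'(p)=\frac{\mathbb E_p[(S_\nu-\nu p)\mathbf 1\{J\le\tau\}]}{p(1-p)}\le\pi(p)\sqrt{\frac M{p(1-p)}}.
$$

It follows that

$$
(\log\pi)'(p)\le\sqrt2/\ell\qquad\text{whenever }|p-\mu|\le\ell/2. \tag{12}
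$$

Indeed, if $\ell=1/M$, this follows from (11). Otherwise $\ell=\sqrt{v/M}\le v$, so $p(1-p)\ge v/2$ and the preceding display applies.

**Step 5: decomposition of the bonus.** We may assume that $b>2R$. For $x\ge b$, the minimum defining $R$ at $s=x/2$ must then be its second argument. Hence

$$
\mathbb E[\xi^2;\xi\ge x]\le4\,\mathbb E\big[((\xi-x/2)^+)^2\big]\le\frac{4R(2v+x)}{Mx}. \tag{13}
$$

Put $u=(\mu-b)^+$ and $\rho=\pi/\pi(u)$. Equality in (10) gives

$$b=\mathbb E[(\theta-\lambda)(\rho(\theta)-1)].$$

The integrand is nonpositive when $|\xi|\le b$. Four regions remain.

(a) *$\xi<-b$.* Here $\lambda-\theta\le2|\xi|$ and $1-\rho(\theta)\le1$. If $|\xi|\le\ell/2$, then (12) also gives $1-\rho(\theta)\le\sqrt2|\xi|/\ell$. In either case the integrand is at most $6d(\xi)$.

(b) *$b<\xi\le\ell/2$.* Since $\theta-u\le2\xi$, inequality (12) gives $\rho(\theta)-1\le2(e^{\sqrt2}-1)\xi/\ell$. The integrand is at most $10d(\xi)$.

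(c) *$\xi>\max\{b,\ell/2\}$ and $\xi\ge\mu/2$.* By (11), the integrand is at most $2M\xi^2$. Applying (13) at $x=\max\{b,\mu/2\}\ge v/2$ bounds the contribution of this region by $40R$.

(d) *$\max\{b,\ell/2\}<\xi<\mu/2$.* We treat this region next.

**Step 6: region (d).** If the region is nonempty, then $u=\mu-b>\mu/2$ and $v_u:=u(1-u)\ge v/2$. Let $U=\max_{0\le n\le\nu}(S_n-nu)$. Doob's inequality and Lemma 3 give

$$
\mathbb E_uU^2\le4v_u\mathbb E_u\nu\le4v_uM\pi(u). \tag{14}
$$

Fix $\theta$ in the region, and let $\sigma$ be the first $n$ with $S_n-nu\ge v_u/(2\xi)$. For $n\le\sigma$, the likelihood ratio of $\theta$ to $u$ is at most

$$
\exp\Big(\frac{(\theta-u)(S_n-nu)}{v_u}\Big)\le\exp\Big(\frac{\theta-u}{2\xi}+\frac{\theta-u}u\Big)\le e^3,
$$

because $\theta-u<2\xi<2u$. The event $\{J\le\tau\}$ is contained in $\{J\le\tau,\sigma>\nu\}\cup\{\sigma\le\nu\}$. Given $J$, both of these events are determined by time $\sigma\wedge\nu$. Changing measure gives

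$$
\pi(\theta)\le e^3\big(\pi(u)+\mathbb P_u(U\ge v_u/(2\xi))\big). \tag{15}
$$

For $x>0$, put $\Psi(x)=\mathbb E[\xi;\ \xi\ge x,\ b<\xi<\mu/2]$, with $\Psi(\infty)=0$. If $\Psi(x)>0$, then $\max\{x,b\}\le\min\{\mu,1-\mu\}\le2v$. Applying (13) at $\max\{x,b\}$ therefore gives

$$\Psi(x)\le\frac{16Rv}{Mx^2}.$$

By (15), Fubini's theorem and (14), region (d) contributes at most

$$
e^3\Big(\mathbb E[\xi;\xi>\ell/2]+\frac{\mathbb E_u\Psi(v_u/(2U))}{\pi(u)}\Big)\le e^3(3D+512R).
$$

Adding the four regions gives $b\le71D+10400R\le10400\,B_{M_t}(F)$.

#### Power laws

By its definition, $B_H$ is nondecreasing in $H$, and $B_{kH}\le kB_H$ for $k\ge1$. By (1), $H_t\ge t/\alpha\ge2$ and $M_t\le t\alpha/(\alpha-1)$. The last claim of the theorem follows. ∎

### A.8 Proof of Corollary 2

The functions $\xi^2/(\ell+|\xi|)$ and $((\xi-s)^+)^2$ are convex, and $F$ and $G$ share $\mu$, $v$ and $\ell$. Thus $B_H(G)\ge B_H(F)$, and Theorem 3 settles the case $M_t\ge2$.

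Now let $M=M_t<2$. For an optimal rule, $b=\mathbb E[\xi(\pi(\theta)-\pi(\mu))]/\mathbb E\pi(\theta)$. Inequality (11) holds for every $M\ge1$, and $1/2\le\pi\le1$. Hence $b\le2(M-1)\operatorname{Var}(\theta)$.

The rule that continues forever after an initial success, and stops otherwise, has $\pi(p)=1/M+(1-1/M)p$. It gives $b\ge\frac12(M-1)\operatorname{Var}(\theta)$. A mean-preserving spread does not reduce the variance, so in this case the claim holds with constant $1/4$. ∎
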